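# A Short Proof for Cone-constrained Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a principal component, such as positivity or monotonicity, can often be expressed as membership in a convex cone. Maximum likelihood under such a constraint is NP-hard in general. The main theorem of Deshpande, Montanari and Richard (2014, Theorem 3) asserts that projected power iteration nevertheless attains comparable accuracy, in a number of steps with no explicit dependence on the dimension.

We prove this theorem by testing the projection inequality against a single vector. The proof keeps the original hypotheses and constants, allows every non-negative shift, and gives an explicit number of iterations. One correction is unavoidable: the printed conclusion lacks a square on the norm, and is false without it. We show that the constant in the squared bound is optimal, and that the unsquared bound holds when the noise is also controlled on the tangent cone. We also give a short proof of the accompanying minimax lower bound, without its logarithmic loss.

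## 1 Introduction

A weak rank-one signal can be invisible in the spectrum of a noisy matrix and still be recoverable if its shape is partly known. Loadings may be non-negative, for instance, or increase along a time axis. Deshpande, Montanari and Richard [3] studied such constraints through the model

$$X=\beta\, v_0v_0^{\mathsf T}+Z,\qquad v_0\in K\equiv\mathcal C\cap\mathbb S^{n-1}, \tag{1}$$

where $\mathcal C\subseteq\mathbb R^n$ is a closed convex cone and $Z$ is symmetric. In the *Gaussian model*, the entries $(Z_{ij})_{i\le j}$ are independent centered normals, with variance $1/n$ off the diagonal and $2/n$ on it.

A unit-norm estimator has risk $\mathsf R(\widehat v;v_0)=1-\mathbb E|\langle\widehat v(X),v_0\rangle|$, and $\mathsf R(\mathcal C)$ is the minimax risk over $K$. We write $\mathsf P$ for the Euclidean projection onto $\mathcal C$. The fractional statistical dimension [1] is $\delta=\mathbb E\|\mathsf P(g)\|^2/n$, where $g\sim\mathsf N(0,I_n)$.

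The central claim of [3] is that convexity of $\mathcal C$ makes estimation tractable. Its precise form is [3, Theorem 3], an error bound for the iteration

$$\widehat v^{\,t+1}=\frac{\mathsf P(u^t)}{\|\mathsf P(u^t)\|},\qquad u^t=(X+\rho I_n)\,\widehat v^{\,t}, \tag{2}$$

under the assumption that, for some $\Delta>0$,

$$|\langle x,Zy\rangle|\le\Delta\qquad\text{for all }x,y\in K. \tag{3}$$

**Remark 1.1.** The conclusion of [3, Theorem 3] is printed as $\|\widehat v^{\,t}-v_0\|\le4\Delta/\beta$. This fails already for $n=2$, and no constant in place of 4 repairs it (Section 4). The correct conclusion is $\|\widehat v^{\,t}-v_0\|^2\le4\Delta/\beta$. Since the loss is half a squared distance, this is also the form that corresponds to the risk bound of order $\sqrt\delta/\beta$ announced in [3].

Our results are as follows, listed under the titles of their sections.

**Information-theoretic limits.** If $\delta\ge3/n$ and $\beta\le\sqrt\delta/4$, then $\mathsf R(\mathcal C)\ge\delta/200$. The proof needs no packing argument.

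**Low-complexity iterative estimator.** This section contains the main theorem. The overlap $\langle\widehat v^{\,t},v_0\rangle$ gains a fixed amount at each step until it reaches $1-2\Delta/\beta$, and never falls below that level afterwards.

**A case study.** A cone with two generators shows that our one-step estimate has exactly the right fixed points.

All proofs are in the Supplementary Material below. The proof of the main theorem is Section S3.1, and it uses nothing outside that section except the elementary property (9) of projections.

## 2 Information-theoretic limits

We first record the signal strength below which no algorithm can succeed.

**Theorem 1.** *In the Gaussian model, if $\delta\ge1/n$, then*

$$\sqrt{2\,\mathsf R(\mathcal C)}\ \ge\ \sqrt{\delta-\frac1n}-\sqrt{\frac{\beta^2}{2}+\frac{2\log2}{n}}. \tag{4}$$

*In particular, $\delta\ge3/n$ and $\beta\le\sqrt\delta/4$ imply $\mathsf R(\mathcal C)\ge\delta/200$.*

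The lower bound in [3, Theorem 1] is a multiple of $\delta/\log(1/\delta)$, obtained from Dudley's integral, a volume estimate and Fano's inequality. Theorem 1 implies it whenever $\delta$ is bounded away from 1, a restriction that the original statement needs because the risk is at most 1.

The order $\delta$ cannot be improved. For a circular cone of half-angle $\varphi<\pi/2$ one has $\delta=\sin^2\varphi+O(1/n)$ [1], while guessing the axis has risk at most $1-\cos\varphi\le\sin^2\varphi$.

Our proof takes the signal to be the maximizer of a Gaussian linear form on $K$, and applies the change of measure that Russo and Zou [8] used to bound selection bias. Related links between Gaussian width and estimation error appear in [6, 12].

## 3 Low-complexity iterative estimator

Part (a) below is [3, Theorem 3] with the square restored, and with the hypothesis $\rho>\Delta$ relaxed to $\rho\ge0$. Part (b) gives a condition under which the printed inequality holds too.

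**Theorem 2.** *Assume (1) and (3), with $\beta>4\Delta$ and $\rho\ge0$. Let $\widehat v^{\,0}\in K$ satisfy $\langle\widehat v^{\,0},v_0\rangle\ge2\Delta/\beta$, and put $t_0=\lceil(\beta+\rho)/\Delta\rceil$.*

*(a) The iteration (2) is well defined, and*

$$\|\widehat v^{\,t}-v_0\|^2\le\frac{4\Delta}{\beta}\qquad\text{for all }t\ge t_0. \tag{5}$$

*(b) Suppose in addition that $\langle w,Zx\rangle\le\Delta\|w\|$ for all $x\in K$ and $w\in\mathcal C-v_0$. Then*

$$\|\widehat v^{\,t}-v_0\|\le\frac{4\Delta}{\beta}\qquad\text{for all }t\ge3t_0. \tag{6}$$

The extra hypothesis in (b) holds if (3) is valid on the tangent cone of $\mathcal C$ at $v_0$, and in particular if $\|Z\|_{\rm op}\le\Delta$.

The proof rests on one observation. If $y=\widehat v^{\,t+1}$, then $u^t$ has non-positive scalar product with $v_0-\langle y,v_0\rangle y$, the direction along the sphere from $y$ towards the signal. Expanding this scalar product gives a recursion for the overlap.

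Earlier analyses go through the objective function. The supplement of [3] uses Moreau's decomposition [5] to show that the norms $\|\mathsf P(u^t)\|$ increase and that limit points are stationary. It assumes that $X+\rho I_n$ is positive definite, which does not follow from (3), and it stops before deriving an error bound or a value of $t_0$.

The closest complete result we know is due to Yi and Neykov [10, Proposition 4.1 and Theorem 4.1]. They treat positive semidefinite data, with a general signal matrix of eigengap $\nu\ge(3+2\sqrt2)\Delta$. Also using Moreau's decomposition, they show that the Rayleigh quotient increases and deduce that two consecutive iterates are eventually close. At that stopping time they bound the squared error by $8\Delta/(c\nu)$, where $c\le1$ depends on the initial overlap. The distinction between the two rates in (5) and (6), governed by the cone and by its tangent cone, is theirs. For the model (1), our argument dispenses with positive semidefiniteness, monotonicity of the objective, and the analysis of stationary or nearly stationary points.

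Tracking the overlap one step at a time is itself a familiar idea; see [11] for sparse PCA, [7] for tensor PCA and [4] for generative priors. For general constraint sets one has only the comparison $\langle u^t,y\rangle\ge\langle u^t,v_0\rangle$. For consecutive overlaps $a$ and $b$, this gives $\beta a(1-b)\le2\Delta+\rho(1-a)$, which guarantees no progress if $\rho\ge\beta a$ or if $\beta\le8\Delta$. The tangential test vector removes both obstacles.

The same recursion gives geometric convergence. Let $r$ be the smaller root of

$$\beta\,r(1-r)=\Delta. \tag{7}$$

For $\beta>4\Delta$ we have $\Delta/\beta<r<2\Delta/\beta<1/2$.

**Proposition 3.1.** *Under the hypotheses of Theorem 2(a), for all $t\ge0$,*

$$1-\langle\widehat v^{\,t},v_0\rangle\le r+\frac\beta\Delta\,q^t,\qquad q\equiv\frac{\rho+\beta r}{\rho+\beta(1-r)}<1. \tag{8}$$

For example, if $\beta\ge8\Delta$ and $\rho\le\beta$, then $q\le5/7$. The right side of (8) is then at most $3\Delta/\beta$ once $t\ge6\log(\beta/\Delta)$.

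We next specialize to Gaussian noise. So that the estimator is always defined, we keep the current iterate whenever $\mathsf P(u^t)=0$.

**Corollary 3.2.** *In the Gaussian model, let $\Delta_n=\sqrt{8\delta}+\sqrt{8(\log n)/n}$. Suppose $\beta>4\Delta_n$, $\rho\ge0$, and $\widehat v^{\,0}\in K$ satisfies $\langle\widehat v^{\,0},v_0\rangle\ge2\Delta_n/\beta$. Then, for $t\ge(\beta+\rho)/\Delta_n$,*

$$\mathsf R(\widehat v^{\,t};v_0)\le\frac{2\Delta_n}{\beta}+\frac2{n^2}.$$

The leading term has the order $\sqrt\delta/\beta$ announced in the introduction of [3]. The printed [3, Corollary 4.1] has $\delta$ in place of $\sqrt\delta$ in its conclusion, and different constants; we do not claim that form.

## 4 A case study: sharpness for a cone with two generators

Both roots of (7) occur as overlaps of fixed points of the algorithm.

**Proposition 4.1.** *Let $n\ge2$, $\beta>4\Delta>0$ and $c\in\{r,1-r\}$. Take unit vectors $v_0,w$ with $\langle v_0,w\rangle=c$, and set*

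$$\mathcal C=\{\alpha v_0+\gamma w:\alpha,\gamma\ge0\},\qquad z=\frac{w-v_0}{1-c},\qquad Z=\Delta\,zz^{\mathsf T}.$$

*Then (3) holds, and $w$ is a fixed point of (2) for every $\rho\ge0$.*

Choose $c=1-r$, $\widehat v^{\,0}=w$ and any $\rho>\Delta$. Every hypothesis of [3, Theorem 3] is satisfied, and for all $t$,

$$\|\widehat v^{\,t}-v_0\|^2=2r=\frac{2}{1-r}\cdot\frac\Delta\beta .$$

The distance therefore exceeds $\sqrt{2\Delta/\beta}$, which is not $O(\Delta/\beta)$ as $\Delta/\beta\to0$. For a numerical instance, $\beta=100$, $\Delta=9$ and $c=0.9$ give distance $\sqrt{0.2}>0.44$, whereas $4\Delta/\beta=0.36$. This justifies Remark 1.1.

The example also attains the limit $r$ in (8). As $\beta\downarrow4\Delta$ we have $2/(1-r)\to4$, so the constant in (5) is optimal.

Finally, for $c=r$ the iteration stays at overlap $r=(1-r)^{-1}\Delta/\beta<1/2$, and (5) fails. Letting $\beta\downarrow4\Delta$ shows that the constant 2 in the condition on $\widehat v^{\,0}$ is optimal as well.

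---

# Supplementary Material

Section S1 collects standard facts. Sections S2 and S3 prove the two theorems, independently of each other, and Section S4 proves the remaining statements.

## S1 Preliminaries

If $p=\mathsf P(u)$, then

$$\langle u-p,p\rangle=0,\qquad\langle u-p,v\rangle\le0\quad\text{for all }v\in\mathcal C. \tag{9}$$

Indeed, $\mathcal C$ contains $(1+s)p$ for $|s|\le1$ and $p+sv$ for $s\ge0$. Differentiating the squared distance to $u$ at $s=0$ gives (9).

The rest of this section is needed only for Theorem 1 and Corollary 3.2. Put $h(u)=\max_{v\in K}\langle u,v\rangle$, a convex 1-Lipschitz function. By (9), $h(u)\le\|p\|$, with equality if $p\ne0$. Hence

$$\|\mathsf P(u)\|=\max\{h(u),0\}. \tag{10}$$

We use three textbook inequalities [2, 9].

- *Donsker–Varadhan.* For probability measures $P,Q$ and $f\ge0$, $\ \mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f$.
- *Gaussian concentration.* A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le1$ and $\mathbb P(f>\mathbb Ef+s)\le e^{-s^2/2}$ for $s\ge0$.
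- *Sudakov–Fernique.* If centered separable Gaussian processes satisfy $\mathbb E(A_i-A_j)^2\le\mathbb E(B_i-B_j)^2$ for all $i,j$, then $\mathbb E\sup_iA_i\le\mathbb E\sup_iB_i$.

## S2 Proof of Theorem 1

Draw $g\sim\mathsf N(0,I_n)$ independently of $Z$, and let $v_0$ maximize $\langle g,\cdot\rangle$ over $K$. The maximizer is almost surely unique, being equal to $\nabla h(g)$. Fix an estimator $\widehat v$ with worst-case risk $R$.

Let $P$ be the law of $(g,X)$ and $Q$ the law of $(g,Z)$. The density of $Z$ is proportional to $\exp(-n\|Z\|_F^2/4)$, so $D(P\|Q)=n\beta^2/4$. Under $Q$ the variable $\langle g,\widehat v\rangle$ is standard normal, so $\mathbb E_Qe^{\theta|\langle g,\widehat v\rangle|}\le2e^{\theta^2/2}$. By Donsker–Varadhan,

$$\mathbb E_P|\langle g,\widehat v\rangle|\le\inf_{\theta>0}\frac{n\beta^2/4+\log2+\theta^2/2}{\theta}=\sqrt{n\beta^2/2+2\log2}.$$

Choose $\sigma\in\{\pm1\}$ so that $\|v_0-\sigma\widehat v\|^2=2(1-|\langle\widehat v,v_0\rangle|)$. Then

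$$h(g)=\langle g,v_0\rangle\le|\langle g,\widehat v\rangle|+\|g\|\,\|v_0-\sigma\widehat v\|.$$

Taking expectations under $P$ and using Cauchy–Schwarz,

$$\mathbb Eh(g)\le\sqrt{n\beta^2/2+2\log2}+\sqrt{2nR}.$$

On the other hand, $\mathbb Eh\ge0$, $\operatorname{Var}h\le1$, and $\mathbb Eh^2\ge n\delta$ by (10). Thus $\mathbb Eh\ge\sqrt{n\delta-1}$, as in [1], and (4) follows.

If $\delta\ge3/n$ and $\beta^2\le\delta/16$, the right side of (4) is at least $(\sqrt{2/3}-\sqrt{1/2})\sqrt\delta\ge\sqrt\delta/10$, because $\frac1{32}+\frac23\log2<\frac12$. ∎

## S3 Proof of Theorem 2

Write $\varepsilon=\Delta/\beta<1/4$ and $a_t=\langle\widehat v^{\,t},v_0\rangle$.

### S3.1 Part (a)

Let $x\in K$ satisfy $\langle x,v_0\rangle\ge m>\varepsilon$, and put

$$u=\beta\langle x,v_0\rangle v_0+\rho x+Zx,\qquad p=\mathsf P(u).$$

By (9) and (3), $\langle p,v_0\rangle\ge\langle u,v_0\rangle\ge\beta m-\Delta>0$. So the next iterate $y=p/\|p\|\in K$ exists, and its overlap $b=\langle y,v_0\rangle$ lies in $(0,1]$.

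The vector $v_0-by$ is orthogonal to $p$. Hence (9) gives $\langle u,v_0-by\rangle=\langle u-p,v_0\rangle\le0$. Substituting for $u$, and using $\langle x,v_0\rangle\ge m$ and $\langle x,y\rangle\le1$, we get

$$\rho(b-m)\ \ge\ \beta m(1-b^2)-\langle by-v_0,Zx\rangle. \tag{11}$$

By (3), the last scalar product is at most $(1+b)\Delta$. Divide by $1+b$ and add $\beta m(b-m)$ to both sides:

$$\Big(\frac{\rho}{1+b}+\beta m\Big)(b-m)\ \ge\ \beta m(1-m)-\Delta. \tag{12}$$

For $m\in[2\varepsilon,1-2\varepsilon]$, the right side is at least $2\beta\varepsilon(1-2\varepsilon)-\Delta=(1-4\varepsilon)\Delta>0$. The first factor on the left lies in $(0,\beta+\rho]$. Therefore

$$b\ge m+\eta,\qquad\eta\equiv\frac{(1-4\varepsilon)\Delta}{\beta+\rho}.$$

By induction, every iterate is defined and $a_t\ge\min\{2\varepsilon+t\eta,\ 1-2\varepsilon\}$. For $t\ge t_0$ we have $t\eta\ge1-4\varepsilon$, and so $\|\widehat v^{\,t}-v_0\|^2=2(1-a_t)\le4\varepsilon$. ∎

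### S3.2 Part (b)

For $t\ge t_0$, apply (11) with $m=a_t>1/2$ and $b=a_{t+1}$. The vector $by-v_0$ belongs to $\mathcal C-v_0$ and has norm $s=\sqrt{1-b^2}$. Since $\Delta s\le\beta s^2/4+\Delta^2/\beta$ and $s^2\ge1-b$,

$$\rho(a_{t+1}-a_t)\ \ge\ \frac\beta2s^2-\Delta s\ \ge\ \frac\beta4\,(1-a_{t+1}-4\varepsilon^2).$$

With $e_t=1-a_t-4\varepsilon^2$, this reads $(4\rho+\beta)e_{t+1}\le4\rho\,e_t$. Part (a) gives $e_{t_0}\le2\varepsilon$. For $k\ge2t_0\ge2\rho/\Delta$, Bernoulli's inequality then yields

$$e_{t_0+k}\le2\varepsilon\Big(\frac{4\rho}{4\rho+\beta}\Big)^k\le2\varepsilon\cdot\frac{4\rho}{k\beta}\le4\varepsilon^2 .$$

Hence $\|\widehat v^{\,t}-v_0\|^2=2(e_t+4\varepsilon^2)\le16\varepsilon^2$ for all $t\ge3t_0$. ∎

## S4 Proofs of the remaining statements

*Proof of Proposition 3.1.* For $m\in(r,1-r)$ the right side of (12) is positive. So $a_t\ge m$ implies $a_{t+1}\ge F(m)$, where

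$$F(m)=m+\frac{\beta m(1-m)-\Delta}{\rho+\beta m}=\frac{(\beta+\rho)m-\Delta}{\rho+\beta m}.$$

For either root $c\in\{r,1-r\}$ of (7),

$$F(m)-c=(m-c)\,\frac{\rho+\beta(1-c)}{\rho+\beta m}.$$

Thus $F$ maps $(r,1-r)$ into itself and multiplies the ratio $(1-r-m)/(m-r)$ by $q$.

Let $m_0=2\varepsilon$ and $m_{t+1}=F(m_t)$, so that $a_t\ge m_t$. Since $m_0-r=r(1-2r)$ and $m_t-r\le1-2r$,

$$1-r-m_t=q^t\,(1-r-m_0)\,\frac{m_t-r}{m_0-r}\le\frac{q^t}{r}\le\frac{q^t}{\varepsilon}.$$

This proves (8). ∎

*Proof of Corollary 3.2.* Realize $Z$ as $(G+G^{\mathsf T})/\sqrt{2n}$, where $G$ has independent standard normal entries. Let $M=\max_{x,y\in K}\langle x,Gy\rangle$, so that $\langle x,Zy\rangle\le\sqrt{2/n}\,M$ on $K\times K$.

We bound $\mathbb EM$ by the classical comparison of Chevet and Gordon (see [9]). For unit vectors,

$$\|x-x'\|^2+\|y-y'\|^2-\|xy^{\mathsf T}-x'y'^{\mathsf T}\|_F^2=2(1-\langle x,x'\rangle)(1-\langle y,y'\rangle)\ge0 .$$

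Apply Sudakov–Fernique against the process $\langle g,x\rangle+\langle g',y\rangle$, with $g,g'$ independent standard Gaussian vectors. Together with (10), this gives $\mathbb EM\le2\,\mathbb Eh(g)\le2\sqrt{n\delta}$.

Since $M$ is 1-Lipschitz in $G$, we have $M\le2\sqrt{n\delta}+2\sqrt{\log n}$ except with probability $n^{-2}$. The same holds for $-G$. So (3) holds with $\Delta=\Delta_n$ except with probability $2n^{-2}$. When it holds, Theorem 2(a) bounds the loss by $2\Delta_n/\beta$; otherwise the loss is at most 1. ∎

*Proof of Proposition 4.1.* We have $\langle z,w\rangle=1$ and $\langle z,v_0\rangle=-1$. For $x=\alpha v_0+\gamma w\in K$,

$$\langle z,x\rangle^2=(\gamma-\alpha)^2\le\alpha^2+\gamma^2+2c\alpha\gamma=1,$$

which proves (3). By (7), $\Delta/(1-c)=\beta c$, and so

$$Xw=\beta c\,v_0+\Delta z=\beta c\,v_0+\beta c\,(w-v_0)=\beta c\,w .$$

Hence $(X+\rho I_n)w$ is a positive multiple of $w\in K$, and (2) leaves $w$ unchanged. ∎
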